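\documentclass[journal, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Div}{Div}
\begin{document}

\title{Exact Steady States of Stochastic Hessian Fittings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With noisy data and a constant step size, the preconditioner of preconditioned stochastic gradient descent (PSGD) never stops fluctuating. We ask for the law of these fluctuations and for their effect on the preconditioned gradient. Both questions have exact answers once the Lie group update is put in a midpoint form, which agrees with the usual update to first order and has the same order of cost. For Gaussian gradients, and for Hessian-vector products whose Gaussian noise has covariance proportional to the Hessian, the preconditioner is a reversible Markov chain with a matrix generalized inverse Gaussian law. Although the preconditioner is noisy, its steady state outputs are exactly independent standard normal vectors, in every dimension and at every step size. We determine all smooth positive data laws for which the output decouples from the preconditioner in this way. Without Gaussianity, independence or moments of the gradients, the output still has long-run second moment exactly equal to the identity. Finally, the relative excess fitting loss of Gaussian gradient whitening is shown to be one quarter of the normalized step size, up to explicit corrections that vanish in high effective dimension.
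\end{abstract}

\begin{IEEEkeywords}
Hessian fitting, gradient whitening, Lie group, steady state error, generalized inverse Gaussian distribution, reversibility.
\end{IEEEkeywords}

\section{Introduction}

The PSGD method \cite{Li18} learns a preconditioner $P\succ0$ from pairs $(v,h)$ through the criterion
\begin{equation}\label{crit}
c(P;v,h)=h^TPh+v^TP^{-1}v.
\end{equation}
Here $v\sim\mathcal N(0,I)$, and $h$ is either a noisy Hessian-vector product along $v$ or, for gradient whitening, a stochastic gradient independent of $v$. Li \cite{Li24} writes $P=Q^TQ$, establishes a strong convexity property of the expected criterion in GL$(n,\mathbb R)$, and fits $Q$ by
\begin{equation}\label{explicit}
Q^+=\left[I-\frac{\eta}{2}(aa^T-bb^T)\right]Q,\qquad a=Qh,\quad b=Q^{-T}v,
\end{equation}
where $\eta/2=\mu/L$, with $\mu$ a normalized step size and $L$ a running bound on $\|a\|^2+\|b\|^2$. It is observed in \cite[Section III.C]{Li24} that noisy data leave steady state fitting errors, and annealing is suggested as the remedy. However, a preconditioner that must keep adapting cannot be annealed. This leads to our question: \emph{at a constant step size, what is the distribution of the preconditioner, and how white is its output?}

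One would expect only an expansion for small $\eta$. We show that changing the terms of order $\eta^2$ and higher in (\ref{explicit}) makes the problem exactly solvable. Three lines of earlier work are relevant.
\begin{enumerate}
\item Recent analyses of preconditioner fitting treat geodesic convexity and deterministic descent \cite{Dogan}, the minimizers of (\ref{crit}) and related divergences \cite{Liu}, and online covariance estimation under a Gaussian gradient model \cite{Parshakova}. The bias caused by a noisy preconditioner is corrected to leading order in \cite{Nayak}. To our knowledge, no exact steady state has been given for a PSGD update.
\item Generalized inverse Gaussian (GIG) laws are stationary for continued fractions with independent gamma or Wishart entries \cite{LS,Bernadac}. The associated Matsumoto--Yor independence property \cite{MY} has matrix versions, extensions and converses \cite{LW00,LW22,LPW}. This is the closest work. For \emph{independent} Gaussian $v$ and $h$, it covers the recursion $P\leftarrow(P^{-1}+\eta hh^T)^{-1}+\eta vv^T$, which also matches (\ref{explicit}) to first order. But Hessian fitting relies on the dependence between $v$ and $h$, and this recursion does not even leave $H^{-1}$ fixed when $h=Hv$. Another solvable covariance recursion comes from the Wishart--beta calculus \cite{Uhlig}.
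\item Burke's theorem \cite{Burke} says that the departures from a stationary M/M/1 queue have the same law as its arrivals. The mechanism behind such statements is a measure preserving involution \cite{CS,PW}. We borrow this mechanism and supply a new involution, which accepts dependent pairs.
\end{enumerate}

Our main result is Proposition 4, which gives the stationary law of the preconditioner and shows that the outputs are exactly white. Proposition 5 is its converse. Proposition 3 shows which part of the whitening survives for nearly arbitrary data. Propositions 6 and 7 quantify the steady state errors with no dependence on the condition number. The auxiliary variable $v$, which may be integrated out for gradient whitening \cite[Appendix II]{Li24}, is essential here, since time reversal exchanges its role with that of the gradient.

We follow the notations of \cite{Li24}. SPD means symmetric positive definite, $A^{0.5}$ is the principal square root, $\|\cdot\|$ is the Euclidean or spectral norm, and $\sym(B)=(B+B^T)/2$. A superscript $+$ marks the value after one update. Densities of SPD matrices are taken with respect to
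\[
m(dP)=(\det P)^{-(n+1)/2}\,dP.
\]
Up to a constant, $m$ is the only Radon measure invariant under all maps $P\mapsto B^TPB$ with $B$ invertible. It is also invariant under $P\mapsto P^{-1}$.

\section{A Midpoint Hessian Fitting Method in GL$(n,\mathbb R)$}

\subsection{The Problem Setups}

The step size $\eta>0$ is an arbitrary constant throughout. Our main data model is the Gaussian case of the one in \cite{Li24},
\begin{equation}\label{model}
h=Hv+\epsilon,\qquad v\sim\mathcal N(0,I),\quad \epsilon\sim\mathcal N(0,N),
\end{equation}
where $H$ is symmetric, $N\succ0$, and $\epsilon$ is independent of $v$. Gradient whitening is the case $H=0$. Let
\[
A=H^2+N,\qquad \Lambda=A^{0.5},\qquad \mu=\eta\tr(\Lambda).
\]
The expected criterion $c(P)=\tr(AP+P^{-1})$ takes its minimum $c_*=2\tr(\Lambda)$ at $\Lambda^{-1}$. Thus $\mu$ is the normalized step size of (\ref{explicit}) when $L$ is frozen at $c_*$.

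\subsection{The Update Rule}

For $X,Y\succ0$, the equation $TXT=Y$ has exactly one SPD solution, since $X^{0.5}TX^{0.5}$ must be the principal square root of $X^{0.5}YX^{0.5}$. With $a$ and $b$ as in (\ref{explicit}), we define the update by
\begin{equation}\label{update}
Q^+=TQ,\qquad T(I+\eta aa^T)T=I+\eta bb^T,\qquad T\succ0,
\end{equation}
and its two outputs by
\begin{equation}\label{outputs}
u=Rh,\qquad k=R^{-1}v,\qquad R=(Q^+)^TQ=Q^TTQ.
\end{equation}
Hence $u$ is the vector $h$ preconditioned with one old factor and one new factor. The SPD matrix $R$ is the geometric mean \cite{Bhatia} of $P$ and $P^+=Q^TT^2Q$, which explains the name midpoint. It also minimizes
\[
\eta\, c(R;v,h)+\tr(RP^{-1}+PR^{-1}),
\]
so (\ref{update}) is related to implicit stochastic gradient methods \cite{Toulis}. No inner iteration is needed.

\emph{Proposition 1: }Let $\alpha=\sqrt{1+\eta\|a\|^2}$, $\beta=\sqrt{1+\eta\|b\|^2}$, $s=\eta v^Th$, $\omega=\sqrt{(\alpha+\beta)^2+s^2}$ and $W=ab^T-ba^T$. Then $\omega\le1+\alpha\beta$, and
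\begin{align}
T&=I-\frac{\eta}{\omega}\left(\frac{\beta}{\alpha}aa^T-bb^T\right)+\frac{\eta^2\,WW^T}{\omega(1+\alpha\beta+\omega)},\label{closedT}\\
u&=\kappa Ph+\frac{s}{\omega}v,\qquad \kappa=\frac{\alpha+\beta}{\alpha\omega}.\label{closedu}
\end{align}

\emph{Proof: }Take a plane containing $a$ and $b$, after appending a zero coordinate if $n=1$. By uniqueness, $T$ preserves this plane and is the identity on its orthogonal complement. On the plane, put $X=I+\eta aa^T$, $Y=I+\eta bb^T$ and $Z=TX$. The matrix $Z$ has positive eigenvalues, and $Z^2=YX$. As $a^Tb=v^Th$, we get $\det Z=\alpha\beta$ and $\tr(Z^2)=\alpha^2+\beta^2+s^2$, so $\tr(Z)=\omega$. The Cayley--Hamilton theorem gives
\[
\omega T=Y+\alpha\beta X^{-1}=(1+\alpha\beta)I+\eta bb^T-\eta(\beta/\alpha)aa^T.
\]
On the same plane, $\eta^2WW^T=[(\alpha^2-1)(\beta^2-1)-s^2]I=[(1+\alpha\beta)^2-\omega^2]I$. This proves the bound on $\omega$ and (\ref{closedT}). Lastly, $\omega Ta=(1+\beta/\alpha)a+sb$, and multiplying by $Q^T$ gives (\ref{closedu}). \hfill$\square$

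By (\ref{closedT}), the update agrees with (\ref{explicit}) up to $\mathcal O(\eta^2)$. The matrix $T-I$ has rank at most two, and exchanging $a$ and $b$ turns $T$ into $T^{-1}$. Both $Q$ and $Q^{-1}$ can therefore be updated in $\mathcal O(n^2)$ operations. We have $T=I$ whenever $Ph=\pm v$, so the inverse of an SPD Hessian is a fixed point under exact products. Unlike (\ref{explicit}), the update can never make $Q$ singular.

\subsection{Conservation Laws and Time Reversal}

Replacing $Q$ with $UQ$ for an orthogonal $U$ replaces $T$ with $UTU^T$. Hence $P^+$ and $R$ depend on $Q$ only through $P$, and we have a smooth map $\Phi(P,v,h)=(P^+,u,k)$.

\emph{Proposition 2: }The map $\Phi$ is its own inverse, preserves the measure $m(dP)\,dv\,dh$, and satisfies
\begin{equation}\label{conserve}
P^++\eta uu^T=P+\eta vv^T,\qquad (P^+)^{-1}+\eta kk^T=P^{-1}+\eta hh^T,\qquad u^Tk=v^Th.
\end{equation}

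\emph{Proof: }Note that $u=Q^TTa$ and $k=(TQ)^{-1}b$. Multiplying the equation for $T$ in (\ref{update}) by $Q^T$ on the left and $Q$ on the right gives the first identity. Multiplying it by $(TQ)^{-1}$ and $(TQ)^{-T}$ gives the second. The third follows from (\ref{outputs}).

Next, $Q^+k=b$ and $(Q^+)^{-T}u=a$. In the coordinates $(Q,a,b)$, the map $(Q,v,h)\mapsto(Q^+,u,k)$ therefore reads
\begin{equation}\label{swap}
(Q,a,b)\mapsto\left(T(a,b)Q,\;b,\;a\right).
\end{equation}
This is an involution because $T(b,a)=T(a,b)^{-1}$. For fixed $(a,b)$ it translates $Q$ in the group, so it preserves the product of Haar measure and $da\,db$. For fixed $Q$, we have $da\,db=dv\,dh$. Finally, Haar measure on GL$(n,\mathbb R)$ is also right invariant, so its image under the proper map $Q\mapsto Q^TQ$ is a multiple of $m$. \hfill$\square$

We will also use a duality. Replacing $(Q,v,h)$ with $(Q^{-T},h,v)$ replaces $(P,P^+,u,k)$ with $(P^{-1},(P^+)^{-1},k,u)$.

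\section{Exact Whitening Without a Data Model}

Summing the first identity in (\ref{conserve}) gives, for every sequence of pairs,
\begin{equation}\label{telescope}
\sum_{i<t}u_iu_i^T=\sum_{i<t}v_iv_i^T+\frac{P_0-P_t}{\eta}.
\end{equation}
Thus no sequence of gradients can push the left side above $\sum_{i<t}v_iv_i^T+P_0/\eta$. For a matching lower bound, it suffices that every direction is excited from time to time.

\emph{Proposition 3: }Fix $P_0$, and let $v_t\sim\mathcal N(0,I)$ be independent of the past $\mathcal F_t$, which contains all earlier pairs. Suppose that there are $\delta,D>0$ such that, for all $t$ and all $\mathcal F_t$-measurable unit vectors $e$,
\begin{equation}\label{excite}
\Pr\left(|e^Th_t|\ge\delta,\ \|h_t\|\le D,\ \|v_t\|\le D\mid\mathcal F_t\right)\ge\delta.
\end{equation}
Then, for every $\eta>0$,
\[
\frac1t\sum_{i<t}E[u_iu_i^T]=I+\mathcal O(1/t),\qquad \frac1t\sum_{i<t}u_iu_i^T\to I\quad\text{almost surely}.
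\]

\emph{Proof: }Drop the time index. Let $e$ be a top eigenvector of $P$, let $\Omega$ be the event in (\ref{excite}), and put $x=\|Ph\|$. On $\Omega$, we have $x\ge\delta\tr(P)/n$, $\alpha^2\le1+\eta Dx$ and $|s|\le\eta D^2$. Since $|s|\le\omega$ and $\omega^2\le(\alpha+\beta)^2(1+s^2)$, (\ref{closedu}) gives
\[
\|u\|^2\ge\frac{\kappa^2x^2}{2}-D^2\ge\frac{x^2}{2(1+\eta^2D^4)(1+\eta Dx)}-D^2\ge\frac{\eta Dx-1}{2\eta^2D^2(1+\eta^2D^4)}-D^2
\]
on $\Omega$. Taking the trace in (\ref{conserve}), we obtain constants $0<\varepsilon<1$ and $C\ge0$, depending only on $n,\eta,\delta,D$, such that
\begin{equation}\label{drift}
\tr(P^+)\le(1-\varepsilon1_\Omega)\tr(P)+C+\eta\|v\|^2.
\end{equation}
As $E[(1-\varepsilon1_\Omega)^2\mid\mathcal F_t]\le1-\varepsilon\delta$, Minkowski's inequality shows that $\sup_tE[(\tr P_t)^2]<\infty$. Hence $E[P_t]$ is bounded, and $P_t/t\to0$ almost surely by the Borel--Cantelli lemma. Both claims now follow from (\ref{telescope}) and the law of large numbers for $v_iv_i^T$. \hfill$\square$

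The gradients in Proposition 3 may have infinite variance, may be nonstationary, and may depend on all earlier outputs, as they do inside an optimizer.

\section{The Exact Steady State}

\subsection{The Laws of the Preconditioner and Its Outputs}

For $M_1,M_2\succ0$ and a positive continuous function $\psi$, consider the probability densities
\begin{align}
\varphi(v,h)&=\psi(v^Th)\exp\left(-\tfrac12v^TM_1v-\tfrac12h^TM_2h\right),\label{phi}\\
\pi(P)&\propto\exp\left(-\frac{1}{2\eta}\tr(M_1P+M_2P^{-1})\right).\label{pi}
\end{align}
The second is the matrix GIG law of order zero.

\emph{Proposition 4: }Let the pairs $(v_t,h_t)$ be i.i.d.\ with density (\ref{phi}) and independent of $P_0$.
\begin{enumerate}
\item If $P_0\sim\pi$, then $P_t$ is a stationary reversible Markov chain. For each $t$, the outputs $(u_0,k_0),\ldots,(u_{t-1},k_{t-1})$ are i.i.d.\ with density $\varphi$ and are independent of $P_t$.
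\item If $\varphi$ has finite second moments, then $\pi$ is the only stationary law. There are $C<\infty$ and $\varrho<1$ such that, from any fixed $P_0$, the law of $P_t$ is within $C\varrho^t\tr(P_0+P_0^{-1})$ of $\pi$ in total variation. The same bound holds between the entire sequence $(u_i,k_i)_{i\ge t}$ and an i.i.d.\ sequence with density $\varphi$.
\end{enumerate}

\emph{Proof: }The joint density of $(P_0,v_0,h_0)$ is proportional to
\[
\psi(v^Th)\exp\left(-\frac1{2\eta}\tr\left[M_1(P+\eta vv^T)+M_2(P^{-1}+\eta hh^T)\right]\right).
\]
It is a function of the three conserved quantities in (\ref{conserve}). By Proposition 2, $\Phi$ preserves this probability law, so $(P_1,u_0,k_0)$ also has density $\pi\otimes\varphi$. Since $\Phi$ is an involution, $(P_0,P_1)$ and $(P_1,P_0)$ have the same law.

Now suppose that $P_t\sim\pi$ is independent of the first $t$ outputs. Then $(P_t,v_t,h_t)$ is independent of them, and so is its image $(P_{t+1},u_t,k_t)$, which has density $\pi\otimes\varphi$. This proves 1) by induction. Part 2) is proved in the Appendix. \hfill$\square$

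Model (\ref{model}) has the form (\ref{phi}) whenever
\begin{equation}\label{prop}
H=\gamma N\quad\text{for some }\gamma\in\mathbb R,
\end{equation}
with $M_1=AN^{-1}$, $M_2=N^{-1}$ and $\psi(x)\propto e^{\gamma x}$. The case $\gamma=0$ is gradient whitening with an arbitrary covariance. The case $\gamma>0$ is natural for a well specified likelihood. There the gradient noise has covariance proportional to the Hessian, and so does the noise in a finite difference of two independent mini-batch gradients. Under (\ref{prop}), the steady state is
\begin{equation}\label{main}
\boxed{\ \pi(P)\propto\exp\left(-\frac1{2\eta}\tr\left[N^{-1}(AP+P^{-1})\right]\right),\qquad u_t=Q_{t+1}^TQ_th_t\ \overset{\rm i.i.d.}{\sim}\ \mathcal N(0,I).\ }
\end{equation}
This is a Gibbs law for the fitting criterion itself, with the matrix $2\eta N$ acting as the temperature. The update never uses $H$ or $N$.

\subsection{The Converse}

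No other smooth data law decouples the preconditioner from its outputs. As is usual for such characterizations, e.g., \cite{LPW}, we differentiate an identity between log densities. Here and in Section V we use the coordinates $p>0$, $w\in\mathbb R^{n-1}$, $\Sigma\succ0$ defined by
\begin{equation}\label{schur}
P=\begin{bmatrix}p&\sqrt p\,w^T\\ \sqrt p\,w&ww^T+\Sigma\end{bmatrix},\qquad
P^{-1}=\begin{bmatrix}(1+w^T\Sigma^{-1}w)/p&-w^T\Sigma^{-1}/\sqrt p\\-\Sigma^{-1}w/\sqrt p&\Sigma^{-1}\end{bmatrix},
\end{equation}
in which $m(dP)=p^{-1}(\det\Sigma)^{-(n+1)/2}\,dp\,dw\,d\Sigma$.

\emph{Proposition 5: }Let $n\ge2$, and let $P$ and $(v,h)$ be independent with positive $C^2$ densities $\pi$ and $\varphi$. Then $P^+$ is independent of $(u,k)$ if and only if $\varphi$ and $\pi$ have the forms (\ref{phi}) and (\ref{pi}). For model (\ref{model}), such a $\pi$ exists if and only if (\ref{prop}) holds.

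\emph{Proof: }Sufficiency is part of Proposition 4. Conversely, the density $(\pi\otimes\varphi)\circ\Phi$ of $(P^+,u,k)$ is positive and $C^2$. Under independence, it factors everywhere into positive $C^2$ functions. As $\Phi(P,0,0)=(P,0,0)$, the first factor can be taken to be $\pi$. Thus, for some $\varphi_1$,
\begin{equation}\label{functional}
\log\pi(P)+\log\varphi(v,h)=\log\pi(P^+)+\log\varphi_1(u,k).
\end{equation}

First, set $h=0$. Then $u=0$, $P^+=P+\eta vv^T$, and $k=P^{-1}v/\beta=P^{-1}v+\mathcal O(\|v\|^3)$. Let $-M_1$ and $-M_2$ be the Hessians at the origin of $\log\varphi(\cdot,0)$ and $\log\varphi_1(0,\cdot)$. The terms of (\ref{functional}) that are quadratic in $v$ give
\[
2\eta\,\nabla\log\pi(P)=P^{-1}M_2P^{-1}-M_1,
\]
which integrates to (\ref{pi}).

Second, we check that $M_1,M_2\succ0$. If $M_1\not\succ0$, rotate the coordinates so that its first column is $(x,z^T)^T$ with $x\le0$. In (\ref{schur}), let $p\ge1$, and let $(w,\Sigma)$ range over a compact set of positive measure on which $z^Tw\le0$. Then $\tr(M_1P+M_2P^{-1})$ is bounded above on a set of infinite $m$-measure, contradicting the integrability of $\pi$. Inversion gives $M_2\succ0$.

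Third, put $F=\log\varphi+(v^TM_1v+h^TM_2h)/2$, and define $F_1$ from $\varphi_1$ in the same way. By (\ref{conserve}), equation (\ref{functional}) becomes $F(v,h)=F_1(Rh,R^{-1}v)$. For a given $(v,h)$, every $R\succ0$ occurs. Indeed, let $T\succ0$ solve
\[
T-T^{-1}=\eta\left(R^{-0.5}vv^TR^{-0.5}-R^{0.5}hh^TR^{0.5}\right),
\]
and take $Q=T^{-0.5}R^{0.5}$. Then (\ref{update}) holds and $Q^TTQ=R$. The choice $R=I$ gives $F_1(h,v)=F(v,h)$, and hence $F(v,h)=F(R^{-1}v,Rh)$ for all $R\succ0$.

Every real matrix $B$ with positive determinant is a product of SPD matrices \cite{Ballantine}, so $F(v,h)=F(B^{-T}v,Bh)$. If $v^Th\ne0$, take the columns of $B^{-1}$ to be $h$ followed by a suitably oriented basis of $v^\perp$. This gives $F(v,h)=F((v^Th)e_1,e_1)$, which extends to all pairs by continuity. Thus $\varphi$ has the form (\ref{phi}).

For model (\ref{model}), the quantity $F(v,h)-F(v,0)-F(0,h)+F(0,0)$ equals $h^TN^{-1}Hv$. It must vanish whenever $v^Th=0$, which forces $N^{-1}H=\gamma I$. \hfill$\square$

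When (\ref{prop}) fails, one can still pass a fresh independent $v$ to the update. This is gradient whitening with covariance $A$. It has the same target $\Lambda^{-1}$, and (\ref{main}) holds with $N$ replaced by $A$. The price is that the fluctuations no longer vanish with the noise.

\subsection{Diagonal and One-Sided Kronecker Preconditioners}

For $P={\rm diag}(p)$, we apply (\ref{update}) to each coordinate,
\[
p_i^+=\frac{p_i+\eta v_i^2}{1+\eta p_ih_i^2},\qquad u_i=\sqrt{p_ip_i^+}\,h_i.
\]
Under (\ref{model}), $h_i$ equals $H_{ii}v_i$ plus independent Gaussian noise of variance $A_{ii}-H_{ii}^2$. Condition (\ref{prop}) is automatic in dimension one. Hence (\ref{main}) holds for each coordinate separately, for \emph{every} $H$ and $N$. Substituting $p_i=e^x/\sqrt{A_{ii}}$ gives the steady state loss in closed form,
\begin{equation}\label{bessel}
E[c(P)]=2\sum_i\sqrt{A_{ii}}\,\frac{K_1(z_i)}{K_0(z_i)},\qquad z_i=\frac{\sqrt{A_{ii}}}{\eta(A_{ii}-H_{ii}^2)},
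\end{equation}
where $K_j(z)=\int_0^\infty e^{-z\cosh x}\cosh(jx)\,dx$ is the modified Bessel function.

For the factor $I\otimes Q$, the inputs $v$ and $h$ are matrices with $n$ rows. Definitions (\ref{update}) and (\ref{outputs}) still apply. Proposition 2 and part 1) of Proposition 4 hold with the same proofs, once $v^Th$, $u^Tk$ and the quadratic forms in (\ref{phi}) are replaced with their traces.

\section{Steady State Fitting Errors}

\subsection{Bounds Independent of the Condition Number}

Whiteness alone would be of no use, since $v$ is also white. We now show that $u$ is close to the ideally preconditioned vector $\Lambda^{-1}h$ in every direction. The conditional laws used below are of the kind exploited for Gibbs sampling in \cite{Hamura}.

\emph{Proposition 6: }Assume (\ref{model}) and (\ref{prop}), and let $\rho=\|NA^{-1}\|\le1$. In the steady state,
\begin{gather}
\Lambda^{-1}\preceq E[P]\preceq(1+2\rho\mu)\Lambda^{-1},\qquad E[c(P)]=2E[\tr(P^{-1})]\le(1+2\rho\mu)c_*,\label{mean}\\
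E\left[(u-\Lambda^{-1}h)(u-\Lambda^{-1}h)^T\right]\preceq16\mu I.\label{fidelity}
\end{gather}

\emph{Proof: }Choose coordinates with $N={\rm diag}(\nu_i)$ and $\Lambda={\rm diag}(\lambda_i)$, so that $\nu_i\le\rho\lambda_i^2$. The joint law of $(P,v,h)$ is invariant under coordinate sign changes. The matrix expectations above are therefore diagonal.

Let $y_i=E[(P^{-1})_{ii}]$ and $\tau=\eta\sum_iy_i$. Scaling the $i$th row and column of $P$ preserves $m$. Differentiating $\int\pi\,dm$ along this scaling gives
\begin{equation}\label{scaling}
\lambda_i^2E[P_{ii}]=y_i.
\end{equation}
Thus $E[c(P)]=2\sum_iy_i$. Also, $y_i\ge E[1/P_{ii}]\ge1/E[P_{ii}]$, so $\lambda_iE[P_{ii}]\ge1$.

Use (\ref{schur}) with the index $j$ placed first. Given $(p,\Sigma)$, the vector $w$ is centered Gaussian with inverse covariance $\eta^{-1}[{\rm diag}(\lambda_i^2/\nu_i)_{i\ne j}+\Sigma^{-1}/(\nu_jp)]$. Its covariance is at most $\eta\rho I$. Hence
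\begin{equation}\label{offdiag}
\lambda_j^2E[P_{ij}^2]\le\eta\rho y_j\quad(i\ne j),\qquad E[w^T\Sigma^{-1}w]\le\eta\rho\sum_{i\ne j}y_i.
\end{equation}
Given $(w,\Sigma)$, the variable $p$ has Lebesgue density proportional to $p^{-1}e^{-U(p)}$, where
\[
U(p)=\frac{\lambda_j^2p+(1+w^T\Sigma^{-1}w)/p}{2\eta\nu_j}.
\]
Integration by parts gives $E[p^2U'(p)]=E[p]$, that is,
\[
\lambda_j^2E[P_{jj}^2]=1+E[w^T\Sigma^{-1}w]+2\eta\nu_jE[P_{jj}]\le1+\eta\rho\sum_{i\ne j}y_i+2\eta\rho y_j.
\]
Adding the first bound of (\ref{offdiag}), with $i$ and $j$ exchanged, for all $i\ne j$, we obtain
\begin{equation}\label{pap}
(E[PAP])_{jj}\le1+2\rho\tau.
\end{equation}
Put $r=\sqrt{1+2\rho\tau}\ge1$. Then $\lambda_jE[P_{jj}]\le r$, and (\ref{scaling}) gives $\tau\le r\mu$. Thus $r^2\le1+2\rho\mu r$, so $r\le1+2\rho\mu$. This proves (\ref{mean}).

For (\ref{fidelity}), put $z=\Lambda^{-1}h\sim\mathcal N(0,I)$ and $\ell=\|a\|^2+\|b\|^2$. By (\ref{closedu}),
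\begin{equation}\label{three}
u-z=\kappa(P-\Lambda^{-1})h-(1-\kappa)z+(s/\omega)v.
\end{equation}
Since $\alpha+\beta\le\omega\le1+\alpha\beta\le\beta(\alpha+\beta)$, we have $1\ge\kappa\ge1/(\alpha\beta)\ge1/(1+\eta\ell/2)$. It follows that $(1-\kappa)^2\le\eta\ell/8$. Likewise,
\[
s^2/\omega^2\le s^2/(4\alpha\beta)\le\eta\|a\|\|b\|/4\le\eta\ell/8.
\]
Given $P$, the vectors $a,b,z,v$ are jointly Gaussian, so $E[\ell z_j^2\mid P]$ and $E[\ell v_j^2\mid P]$ are at most $3c(P)$. The $j$th coordinates of the last two terms of (\ref{three}) thus have second moments at most $3\tau/4$ each. For the first term, (\ref{pap}) gives the bound $(E[PAP])_{jj}-2\lambda_jE[P_{jj}]+1\le2\tau$. Therefore
\[
E[(u_j-z_j)^2]\le(\sqrt2+\sqrt3)^2\tau\le10\mu(1+2\mu),
\]
which is at most $16\mu$ for $\mu\le1/4$. For $\mu>1/4$, the trivial bound $4$ suffices, as $u_j$ and $z_j$ are standard normal. \hfill$\square$

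\subsection{The Misadjustment of Gradient Whitening}

In adaptive filtering, the relative excess loss in the steady state is called the misadjustment \cite{Widrow}. For gradient whitening we can find it with the sharp constant. The proof uses integration by parts identities of the type known as loop equations in random matrix theory. A related unitary matrix integral is solved for $n\to\infty$ in \cite{BG}. The bounds below hold for every $n$.

\emph{Proposition 7: }Assume (\ref{model}) with $H=0$, and let $d=\tr(\Lambda)/\|\Lambda\|$ be the effective dimension. In the steady state, for every $\mu>0$,
\begin{equation}\label{misadj}
\frac\mu4\left(1-\frac{\mu(1+\mu)}{2d^2}\right)\le\frac{E[c(P)]-c_*}{c_*}\le\frac\mu4\left(1+\frac1d\right).
\end{equation}

\emph{Proof: }Put $X=\Lambda^{-1}$, so that $\pi\propto\exp(-\tr(P+X^2P^{-1})/(2\eta))$. For a symmetric matrix field $V(P)$ and a scalar function $\phi(P)$, integration by parts gives
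\begin{equation}\label{ibp}
E\left[\phi\tr\left(V(I-P^{-1}X^2P^{-1})\right)\right]=2\eta E\left[\phi\Div V+d\phi[V]\right],\qquad \Div V={\rm div}\,V-\frac{n+1}2\tr(P^{-1}V).
\end{equation}
Here ${\rm div}\,V$ is the trace of the differential $S\mapsto dV[S]$ on symmetric matrices. There are no boundary terms, since our fields and their derivatives grow polynomially in $\|P\|+\|P^{-1}\|$, while $\pi$ decays exponentially. We will use the fact that $S\mapsto\sym(B_1SB_2)$ has trace $[\tr(B_1)\tr(B_2)+\tr(B_1B_2^T)]/2$. Define
\[
G=(P+X)^{-1},\qquad F=X^{0.5}GX^{0.5},\qquad J=F-F^2.
\]
Then $0\prec F\prec I$ and $0\prec J\preceq I/4$. For $B\in\{I,\Lambda\}$, let
\[
\xi_B=\tr\left(B(F-I/2)\right),\qquad q_B=\tr(B\Lambda J).
\]

First, take $\phi=1$ and $V=\sym(G\Lambda P)$. We have $\Lambda PG=GP\Lambda=\Lambda-G$ and $GXP^{-1}=P^{-1}-G$. Hence the trace on the left side of (\ref{ibp}) is $\tr(\Lambda)-\tr(P^{-1})$. From $dV[S]=\sym(G\Lambda S-GSG\Lambda P)$, we get
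\[
-2\Div V=\tr(G)\tr(\Lambda-G)+\tr\left(G(\Lambda-G)\right).
\]
As $\tr(G)=\tr(\Lambda)/2+\xi_\Lambda$, we obtain the exact identity
\begin{equation}\label{sumrule}
E[\tr(P^{-1})]-\tr(\Lambda)=\eta\,E\left[\tfrac14(\tr\Lambda)^2-\xi_\Lambda^2+\tr\left(G(\Lambda-G)\right)\right].
\end{equation}
The last trace is nonnegative because $0\prec G\prec\Lambda$. It equals $\tr(A)/4-\tr[(G-\Lambda/2)^2]$, and $\tr(A)\le(\tr\Lambda)^2/d$. Together with $E[c(P)]=2E[\tr(P^{-1})]$, this proves the upper bound.

Second, we bound $E[\xi_\Lambda^2]$. Take $\phi=\xi_B$ and $V=PGBGP$. Since $G(P^2-X^2)G=I-GX-XG$, the trace on the left side of (\ref{ibp}) is $-2\xi_B$. We also have
\[
dV[S]=2\sym(XG\,S\,GBGP),\qquad GPG=\Lambda^{0.5}J\Lambda^{0.5},\qquad GXGPG=\Lambda^{0.5}FJ\Lambda^{0.5}.
\]
These relations give
\[
\Div V=\xi_Iq_B+\tr\left(B\Lambda(F-I/2)J\right),\qquad d\xi_B[V]=-\tr(BJB\Lambda J).
\]
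The first of these two traces is at most $q_B/2$ in absolute value, and the second is at most $\|B\|q_B/4$. Thus (\ref{ibp}) yields
\begin{equation}\label{variance}
E[\xi_B^2]\le\eta\,E\left[q_B\left(\tfrac14\|B\|-\xi_B\xi_I+\tfrac12|\xi_B|\right)\right].
\end{equation}
For $B=I$, this implies $E[q_I(\xi_I^2-|\xi_I|/2-1/4)]\le0$. Because $(x+1/2)^2\le2+2(x^2-x/2-1/4)$ for all real $x$, we get
\[
E\left[q_I(|\xi_I|+1/2)^2\right]\le2E[q_I]\le\tr(\Lambda)/2.
\]
For $B=\Lambda$, note that $q_\Lambda\le\tr(A)/4$ and $q_\Lambda\le\|\Lambda\|q_I$. Applying $xy\le(x^2+y^2)/2$ in (\ref{variance}),
\[
E[\xi_\Lambda^2]\le\frac{\eta\|\Lambda\|\tr(A)}{16}+\frac12E[\xi_\Lambda^2]+\frac{\eta^2\|\Lambda\|\tr(A)}{8}E\left[q_I(|\xi_I|+1/2)^2\right].
\]
Hence
\[
E[\xi_\Lambda^2]\le\frac{\eta\|\Lambda\|\tr(A)(1+\mu)}8\le\frac{\mu(1+\mu)}{8d^2}(\tr\Lambda)^2.
\]
Substituting this into (\ref{sumrule}) proves the lower bound. \hfill$\square$

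When $d$ is large, the misadjustment is therefore $\mu/4$ for every spectrum. This linear law persists as long as $\mu\ll d$, far beyond the range $\mu\le2$ used in \cite{Li24}. As a check, for $n=1$, (\ref{bessel}) gives $\mu/2+\mathcal O(\mu^2)$, matching the upper bound.

The use of the midpoint in the output matters. For $A=I$ and $H=0$, taking $\phi=1$ and $V=P^2$ in (\ref{ibp}) gives
\[
E\|Ph\|^2=n+\eta(n+1)E[\tr(P)]\ge(1+\mu)n,
\]
whereas $E\|Rh\|^2=n$ exactly.

\section{Conclusion}

We have shown that the midpoint form of the PSGD update in GL$(n,\mathbb R)$ is a measure preserving involution with three conserved quantities. These determine its steady state at every step size, for Gaussian gradient whitening and for a family of dependent pairs that we have characterized completely. The preconditioner keeps a fitting error, whose relative size is about $\mu/4$ for high dimensional whitening, but this error leaves no trace in the law of the outputs.

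The exact statements concern the update (\ref{update}) with a constant $\eta$. We do not claim them for the explicit rule (\ref{explicit}) or its adaptive normalizer. We have not made the rate $\varrho$ explicit, treated two-sided Kronecker or low-rank preconditioners, or tested the method in training.

\section*{Appendix: Convergence to the Steady State}

We prove part 2) of Proposition 4 with Harris' theorem in the following form \cite{HM}. Suppose that a Markov kernel $\mathcal K$ satisfies $\mathcal K\mathcal V\le\gamma_0\mathcal V+C_0$ for a function $\mathcal V\ge0$ and some $\gamma_0<1$. Suppose also that, on each sublevel set of $\mathcal V$, all the measures $\mathcal K(x,\cdot)$ dominate a common nonzero measure. Then $\mathcal K$ has a unique stationary law, and $\mathcal K^t(x,\cdot)$ is within $C\varrho^t(1+\mathcal V(x))$ of it in total variation, for some $\varrho<1$.

Let $\mathcal K$ be the kernel of $2n$ updates, and let $\mathcal V(P)=\tr(P+P^{-1})$, whose sublevel sets are compact. Since $\varphi$ is positive and continuous, (\ref{excite}) holds for both $(v,h)$ and $(h,v)$. Inequality (\ref{drift}) is deterministic. Taking expectations in it and in its dual gives the drift condition for one update, and hence for $\mathcal K$.

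For the second condition, fix $P$ and $0<\sigma<\min(1,\lambda_{\min}(P))$. By (\ref{conserve}), an update with $v=0$ adds $\eta hh^T$ to $P^{-1}$, and an update with $h=0$ adds $\eta vv^T$ to $P$. Thus $n$ updates of the first kind can move $P$ to $\sigma I$. Then $n$ updates of the second kind, with the columns of a matrix $Z$ as inputs, lead to $\sigma I+\eta ZZ^T$. At $Z=\sqrt{(1-\sigma)/\eta}\,I$, this equals $I$, and its derivative in $Z$ is onto the symmetric matrices.

The end point is a smooth function of the starting point and all the inputs. By the implicit function theorem and the positivity of $\varphi$, the measures $\mathcal K(P',\cdot)$ for $P'$ near $P$ dominate a fixed positive multiple of Lebesgue measure on a ball around $I$. A compact set is covered by finitely many such neighborhoods, and we take the smallest ball and the smallest multiple.

Harris' theorem now applies, and the stationary law is $\pi$ by part 1). The total variation distance to $\pi$ is nonincreasing in time, which handles times that are not multiples of $2n$. Finally, the outputs from time $t$ onward are a function of $P_t$ and of later independent pairs. Their distance from the stationary output sequence is thus at most the distance of the law of $P_t$ from $\pi$. \hfill$\square$

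\end{document}
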